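\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ea}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Alg}{\mathsf{ProbeAndFit}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\poly}{poly}

\title{Matching the Likelihood of the Best Tree Mixture\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of fitting a mixture of $r$ tree graphical models to an arbitrary distribution on $p$ discrete variables. Each component may have its own unknown tree. For any fixed alphabet and $\beta>0$, we give an algorithm with $\poly(p,r)$ time and samples whose expected log-likelihood is at most $O(p^{6/7+\beta}\log(pr))$ below that of the best such mixture. For polynomially many components, the loss per variable therefore vanishes at a polynomial rate. We assume nothing about the data, and no rank, separation, degree or positivity condition on the mixture. The output is a larger, implicitly described tree mixture that can be evaluated and sampled efficiently. The method extends to components of bounded treewidth and to models with many hidden nodes. For latent trees of unknown structure it gives a threshold. With $o(p)$ hidden nodes, a vanishing loss per variable is attainable in polynomial time. With $\Omega(p)$ hidden nodes, no polynomial statistical query algorithm attains it.
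\end{abstract}

\section{Introduction}

The algorithm of Chow and Liu~\cite{CL} finds the tree model of largest likelihood for any distribution. It does not need the data to come from a tree, which explains much of its use in practice. A single tree is often a poor fit, however, because the dependencies among the variables may change with a hidden context. Mixtures of trees~\cite{MJ} address this by giving each context its own tree. They are usually fitted by expectation maximization (EM), which guarantees only a stationary point.

Anandkumar, Hsu, Huang and Kakade~\cite{AHHK} set out to fit tree mixtures to data with a provable method, at a cost polynomial in the dimension $p$ and the number of components $r$. Their spectral method identifies the components of a true underlying mixture, and identification needs strong conditions. The union of the component graphs must have small separators and an isolated node. The alphabet must be larger than $r$, and several probability matrices must have full rank. They point out that without rank conditions one meets the problem of learning parity with noise~\cite{MR}.

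In this paper we return to the fitting problem itself. Given samples from an arbitrary distribution, can one efficiently obtain the likelihood that the best mixture of $r$ trees would obtain? We show that one can, up to an error that vanishes per variable, without identifying any component.

The per-variable scale is the one on which mixing pays off. Take two edge-disjoint perfect matchings on $p$ bits. Choose one at random, and draw a uniform string in which matched bits agree. This two-tree mixture has entropy about $0.5p$ bits, while every single tree has cross-entropy at least $0.81p$ bits. Our algorithm attains $(0.5+o(1))p$ bits. It closes the corresponding gap on every data distribution.

\subsection{Summary of Results}

Let $P$ be any distribution on $\Yc^p$, where $|\Yc|=d$, and let $D(\cdot\|\cdot)$ denote relative entropy. Fix $d$, $k\ge1$ and $\beta>0$. In $\poly(p,r)$ time, our algorithm outputs a distribution $Q$ with
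\begin{equation}\label{eq:intro}
D(P\|Q)\le\inf_{Q^*}D(P\|Q^*)+O\Big(p^{\,1-\frac{1}{3k+4}+\beta}\log(pr)\Big).
\end{equation}
The infimum is over all mixtures of $r$ graphical models of treewidth at most $k$. The component graphs are unknown and unrelated, so their union may be complete. The constant in front of the infimum is one.

The method has two stages. The first learns to predict the low-order statistics of a sample from a small random subset of that same sample's coordinates. The second fits a single model to the predicted statistics, by Chow--Liu when $k=1$, and uses it for the remaining coordinates. Thus the mixture problem is reduced to the problem of fitting one component, which is the M-step of EM.

The same algorithm competes with models of bounded treewidth that have $s$ hidden nodes in unknown positions, and with mixtures of such models. For bounded state spaces its excess loss is $o(p)$ whenever $s=o(p)$. We prove a converse: when $s$ is a constant fraction of $p$, every polynomial statistical query algorithm has excess loss $\Omega(p)$, even on data drawn from a latent tree. We also obtain excess loss $\eta p$, for any fixed $\eta>0$, against mixtures of bounded-degree models that are planar or have correlation decay.

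The guarantee has limits. It does not imply small total variation distance, and it does not recover the component graphs. The output is not itself an $r$-component mixture. The polynomials in the running time have large degree, and we do not know whether the exponent in~\eqref{eq:intro} is optimal.

\subsection{Related Work}

\paragraph{Mixtures of Graphical Models:} Meila and Jordan~\cite{MJ} fit tree mixtures by EM, and Kumar and Koller~\cite{KK} by a fractional covering method. The guarantees of~\cite{AHHK}, and those for mixtures of Bayesian networks in~\cite{GMRS,MGRS}, concern identification of a true, non-degenerate mixture. Wu and Cai~\cite{WC} analyze masked diffusion models on data with latent structure, including tree mixtures. For mixtures of product distributions, the algorithms of~\cite{FOS,CM} reach small total variation error without rank conditions, in time $p^{\poly(r)}$. These results assume that the data follow the model. We know of no earlier polynomial-time guarantee of excess loss $o(p)$ against tree mixtures on arbitrary data, even for $r=2$.

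\paragraph{Fitting a Single Model:} Finite-sample guarantees for Chow--Liu on arbitrary data appear in~\cite{BGPTV}. The algorithms of~\cite{BGJSV} can output mixtures, but they compete with a single network. For treewidth two or more, finding the maximum likelihood graph is NP-hard~\cite{Sre}; a convex relaxation is studied in~\cite{SB}. We need a single-model rule only as a subroutine. Ours adapts the clamping inequality of Weller and Domke~\cite{WD} for tree-reweighted bounds~\cite{WJW}. It uses concave counting numbers~\cite{Hes} and the idea of sampling from self-reducible upper bounds~\cite{HMJ}.

\paragraph{Prediction Without Identification:} The closest result in spirit is that of Sharan, Kakade, Liang and Valiant~\cite{SKLV}. They obtain a small error per symbol for hidden Markov models, without rank conditions, by predicting from a short window. That argument relies on the known order of the sequence. In our setting the relevant neighbors of a variable are unknown and change with the component.

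\paragraph{Techniques:} Our predictor is trained by the boosting procedure of multicalibration~\cite{HKRR}. Calibrating a predictor against its own best response comes from~\cite{ZKSME,GHKRW}. Paying a factor $r^{1/m}$ for control of $m$-th moments is familiar from moment methods for clustering~\cite{HL,KSS}. We also use spread set families~\cite{ALWZ} and an approximate form of Rio's moment inequality~\cite{Rio}. Our contribution is the reduction that combines these tools, which enforces calibration with respect to components that are never found.

\section{System Model}

\subsection{Graphical Models}

Let $V=[p]$, and let each variable take values in a set $\Yc$ of size $d\ge2$. Logarithms are natural. A \emph{network} is a distribution
\[
P'(y)=\prod_{v\in V}P'_v(y_v\mid y_{\pa(v)})
\]
specified by a directed acyclic graph (DAG) and by conditional tables $P'_v$. We write $F_v=\{v\}\cup\pa(v)$. By acyclicity, these sets are distinct. The \emph{moral graph} is the undirected graph obtained by making each $F_v$ a clique.

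Fix $k\ge1$ and put $\kappa=k+1$. Throughout, $\Dc$ is one of the following classes of DAGs.
\begin{enumerate}
\item \emph{Trees} ($k=1$): every node has at most one parent. We do not distinguish trees from forests.
\item \emph{Treewidth $k$}: the moral graph has treewidth at most $k$.
\item \emph{Ordered}: $\pa(v)\subset\{1,\dots,v-1\}$ and $|\pa(v)|\le k$.
\end{enumerate}
In each class $|F_v|\le\kappa$, and each class is closed under deleting edges.

The second class covers every distribution that satisfies the global Markov property on an undirected graph of treewidth at most $k$. Indeed, such a graph has a chordal supergraph with cliques of size at most $\kappa$. Its nodes can be ordered so that the earlier neighbors of each node form a clique, and the distribution factorizes with these neighbors as parents~\cite{Lau}.

\subsection{Mixtures of Graphical Models}

An ordinary mixture has one hidden selector. We also allow local selectors, each of which controls a block of variables.

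\begin{definition}[$(t,r)$-Family]
A $(t,r)$-family is a set of networks $P_h$ with DAGs in $\Dc$, indexed by vectors $h=(h_0,h_1,\dots,h_t)$ in some subset of $[r]^{t+1}$, with the following property. For each $h_0$ there is a partition of $V$ into blocks $V_1(h_0),\dots,V_t(h_0)$, some possibly empty. For $v\in V_j(h_0)$, the parents and the table of $v$ in $P_h$ depend only on $(h_0,h_j)$.
\end{definition}

Any $r$ networks form a $(1,r)$-family, and the reader may keep this case in mind. We receive independent samples of $Y\sim P$, where $P$ is arbitrary, and we write $\E$ for expectation over $Y$. Our benchmark is
\[
\Lambda=\E\max_h\log P_h(Y).
\]
Every mixture $Q^*$ of the $P_h$ satisfies $Q^*(y)\le\max_hP_h(y)$. Hence
\begin{equation}\label{eq:bench}
\E\log Q(Y)\ge\Lambda-\Delta\quad\Longrightarrow\quad D(P\|Q)\le D(P\|Q^*)+\Delta .
\end{equation}
We call $\Delta$ the \emph{excess loss}.

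\section{Prediction of the Component Marginals}

\paragraph{Notation:} Vectors in $\R^N$ are indexed by the pairs $(A,b)$ with $A\subset V$, $1\le|A|\le\kappa$ and $b\in\Yc^A$. Thus $N\le(pd)^\kappa$. Let $\phi_{A,b}(y)=\mathbf 1[y_A=b]$.

The \emph{local polytope} $\Kc$ consists of the vectors $\mu$ such that each $\mu_A$ is a distribution on $\Yc^A$, and $\mu_{A'}$ is the marginal of $\mu_A$ whenever $A'\subset A$. It contains every $\phi(y)$, as well as the vector $u$ of uniform marginals. Put $\bar\mu=(1-1/p)\mu+u/p$.

A network $P'$ with positive tables has a \emph{log-table vector} $\theta'$. It holds $\log P'_v$ in the coordinates of $F_v$ and is zero elsewhere, so that $\log P'(y)=\ip{\theta'}{\phi(y)}$. Finally, let
\[
\|\theta\|_*=\sum_A\max_b|\theta_{A,b}|,\qquad B=3p\log(pd^\kappa).
\]
Note that $|\ip\theta\mu|\le\|\theta\|_*$ for $\mu\in\Kc$.

\paragraph{Fitting One Component:} We need to turn a vector of marginals into a model. For trees, this is the Chow--Liu algorithm.

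\begin{lemma}[Fitting Rule]\label{lem:fit}
For each class $\Dc$ there is a deterministic rule that maps $\mu\in\Kc$, in time $(pd)^{O(k)}$, to a vector $\theta(\mu)$ with $\|\theta(\mu)\|_*\le B$ and the following properties.
\begin{enumerate}
\item[(i)] $\ip{\theta(\mu)}{\bar\mu}\ge\ip{\theta'}{\bar\mu}$ for the log-table vector $\theta'$ of every positive network with DAG in $\Dc$.
\item[(ii)] For all $R\subset V$ and $y_R$ there is a distribution $Q_\mu(\cdot\mid y_R)$ on $\Yc^{V\setminus R}$ such that
\[
\log Q_\mu(y_{V\setminus R}\mid y_R)\ge\ip{\theta(\mu)}{\phi(y)}\quad\text{for all }y .
\]
It can be evaluated and sampled in time $(pd)^{O(k)}$. For the class of trees it is a tree model.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:fit}, which also discusses numerical precision. \end{proof}

\paragraph{Intuitions:} Suppose that from a few coordinates $y_R$ we can predict a vector $\mu\in\Kc$ whose residual $\xi=\phi(y)-\mu$ has two properties. First, $\ip{\theta(\mu)}{\xi}$ is small on average. Second, $\ip{\theta_h}{\xi}$ is small, where $\theta_h$ is the log-table vector of the component that best explains $y$. Then, on average,
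\[
\ip{\theta(\mu)}{\phi(y)}\approx\ip{\theta(\mu)}{\mu}\gtrsim\ip{\theta_h}{\mu}\approx\log P_h(y).
\]
The first property involves only known functions, and it can be enforced by the following standard procedure.

\begin{lemma}[Calibration]\label{lem:cal}
Let $X$ be a subvector of $Y$, let $\mathcal T$ be a finite set of tests $g(x,\mu)\in[-1,1]^N$, and let $\alpha,\delta\in(0,1)$. With $\poly(N,|\mathcal T|,1/\alpha,\log(1/\delta))$ samples, operations and test evaluations, one can construct a map $x\mapsto\mu(x)\in\Kc$ such that, with probability at least $1-\delta$,
\[
\big|\E\ip{g(X,\mu(X))}{\phi(Y)-\mu(X)}\big|\le\alpha\quad\text{for all }g\in\mathcal T .
\]
The map can be evaluated within the same bound.
\end{lemma}
\begin{proof} See Appendix~\ref{app:pred}. \end{proof}

The second property is the difficulty, because neither $\theta_h$ nor the set of samples that it explains is known. We obtain it by revealing the sample in several random \emph{probes}. Each probe shows a few coordinates of the current residual, and so gives an unbiased estimate of $\ip\theta\xi$ for every $\theta$ at once. We calibrate each new prediction against all monomials of degree $m-1$ in the residuals seen so far. The estimates then add up like martingale differences, as far as $m$-th moments can tell, in every direction $\theta$. Consequently they cannot have a persistent bias on any subpopulation of mass about $1/r$.

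One obstacle remains. A probe usually misses the center of a star, and so gives a very noisy estimate for a tree with high degrees. We handle this in the analysis, by freezing such nodes at their values in $y$. Property (i) permits a comparison network that depends on $y$.

\paragraph{The Algorithm:} The inputs are the class $\Dc$, an integer $1\le t\le p$ and an even integer $m\ge2$. Set
\begin{equation}\label{eq:par}
\eps=(t/p)^{1/(3k+4)},\qquad J=\lceil\eps^{-2}\rceil,\qquad\tau=\kappa\eps^3,\qquad\alpha=(pd)^{-(\kappa+1)m}.
\end{equation}

\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1:} $\Alg(\Dc,t,m)$.\smallskip

If $\eps>1/(2\kappa)$, output the uniform distribution. Otherwise set $S^0(y)=0\in\R^N$, and for $l=1,\dots,J$ do the following.
\begin{enumerate}
\item Apply Lemma~\ref{lem:cal} with $X=Y_{R_1\cup\dots\cup R_{l-1}}$, accuracy $\alpha$ and failure probability $1/(12J)$. The tests are $\theta(\mu)/B$ and all vectors $M(S^{l-1})\,e_{A,b}$, where $M$ is a monomial of degree $m-1$ and $e_{A,b}$ is a coordinate vector. Call the resulting predictor $\mu^l(y)$, and put $\xi^l(y)=\phi(y)-\mu^l(y)$.
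\item Draw the probe $R_l\subset V$ by including each node independently with probability $\tau$.
\item Define $S^l_{A,b}(y)=S^{l-1}_{A,b}(y)+J^{-1}\,\mathbf 1[A\subset R_l]\;\xi^l_{A,b}(y)$.
\end{enumerate}
With $R=R_1\cup\dots\cup R_J$, output
\[
Q(y)=d^{-|R|}\cdot\frac1J\sum_{l=1}^JQ_{\mu^l(y)}(y_{V\setminus R}\mid y_R).
\]
\end{minipage}}\end{center}

By induction, $S^l(y)$ lies in $[-1,1]^N$ and depends only on $y_{R_1\cup\dots\cup R_l}$, so the tests are legitimate. Each $\mu^l(y)$ depends only on $y_R$, so $Q$ is a probability distribution. To sample from it, draw $y_R$ and $l$ uniformly, and then draw the other variables from the fitted model. For the class of trees, $Q$ is a mixture of $Jd^{|R|}$ trees, of which at most $J$ contribute to any given $y$.

There are at most $N^m+1$ tests in each round. Training, evaluation and sampling therefore take time $(pd)^{O(km)}$.

\subsection{Result for the Predictor}

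Write $\|Z\|_m=(\E|Z|^m)^{1/m}$ for a function $Z$ of $Y$.

\begin{lemma}[Moments of the Residual]\label{lem:mom}
Fix a run in which all calls to Lemma~\ref{lem:cal} succeed. Let $w\in\R^N$, and suppose that $|\ip{w}{S^l(y)-S^{l-1}(y)}|\le b_l$ for all $y$ and $l$. Then
\[
\|\ip{w}{S^J(Y)}\|_m^2\le3\alpha^{2/m}\|w\|_1^2+(m-1)\sum_{l=1}^Jb_l^2 .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:pred}. \end{proof}

\section{Likelihood of the Fitted Mixture}

\subsection{Assumptions}

The conditions below concern the benchmark and the sample size. There is no condition on $P$.
\begin{enumerate}
\item[(A1)] \textbf{Benchmark:} $\{P_h\}$ is a $(t,r)$-family with DAGs in $\Dc$. It may depend on $P$, and it is unknown to the algorithm.
\item[(A2)] \textbf{Number of Samples:} We have $(pd)^{Ckm}\log(2/\delta)$ samples, where $C$ is a sufficiently large absolute constant.
\end{enumerate}

\subsection{Guarantees for Mixtures}

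\begin{theorem}[Guarantee for $\Alg$]\label{thm:main}
Under (A1)--(A2), run Algorithm~1 independently $O(\log(2/\delta))$ times, and keep the output $Q$ with the largest likelihood on fresh samples. With probability at least $1-\delta$,
\[
\E\log Q(Y)\ge\E\max_h\log P_h(Y)-C'\Big(k+\sqrt m\,(r^2d^k)^{1/m}\Big)\,\eps p\log\frac d\eps,
\]
where $\eps=(t/p)^{1/(3k+4)}$ and $C'$ is an absolute constant. The running time is $(pd)^{O(km)}\log^2(2/\delta)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

In the corollaries, $\delta$ is an arbitrarily small constant.

\begin{corollary}[Mixtures of Trees and Junction Trees]\label{cor:mix}
Fix $d$, $k$ and $\beta>0$. For every $P$ and $r$, one can find in time $\poly(p,r)$ a distribution $Q$ satisfying~\eqref{eq:intro}. For $k=1$, the excess loss is $O(p^{6/7+\beta}\log(pr))$ and $Q$ is a mixture of trees.
\end{corollary}
\begin{proof}
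Take $t=1$, and let $m$ be the least positive even integer with $r^{2/m}\le p^\beta$. Then $m=O(1+\log r/\log p)$, so $(pd)^{O(km)}=\poly(p,r)$ and $\sqrt m\log p=O(\log(pr))$. Apply Theorem~\ref{thm:main} and~\eqref{eq:bench} to a mixture within $1$ of the infimum.
\end{proof}

\paragraph{Remarks:} The ordered class gives the same bound for Bayesian multinets~\cite{GH} of in-degree $k$ with a common known order. Some polynomial dependence on $r$ is necessary. For a uniform mixture of $r\le2^{p/4}$ random binary strings, $r/2$ samples leave half of the strings unseen, and the excess loss is $\Omega(p)$.

\subsection{Guarantees for Loopy Components}

Let $B_\ell(v)$ be the ball of radius $\ell$ around $v$ in the graph of a positive model $P'$. We say that $P'$ has \emph{correlation decay} with rate $\zeta(\ell)\to0$ if
\[
P'(y_v\mid y_A)\le e^{\zeta(\ell)}P'(y_v\mid y_{A\cap B_\ell(v)})\quad\text{for all }y,\ \ell,\ v\text{ and }A\not\ni v .
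\]

\begin{corollary}[Planar Models and Correlation Decay]\label{cor:loopy}
Fix $d$, a degree bound and $\eta>0$, and let $r\le p^{O(1)}$. Consider mixtures of $r$ graphical models obeying the degree bound, such that either (a) all their graphs are planar, or (b) all have correlation decay with a fixed rate $\zeta$. For every $P$ and all large $p$, excess loss $\eta p$ against the best such mixture is attainable in polynomial time.
\end{corollary}
\begin{proof} See Appendix~\ref{app:ext}. \end{proof}

\subsection{Guarantees for Many Hidden Nodes}

A \emph{latent model of treewidth $k$} is the marginal on $V$ of a graphical model of treewidth at most $k$ on $V$ and some additional hidden nodes. For $k=1$ it is a \emph{latent tree}.

\begin{corollary}[Latent Models]\label{cor:latent}
Fix $d$ and $k$. Let $Q^*$ be a mixture of $r$ latent models of treewidth $k$, each with at most $s$ hidden nodes of at most $r$ states. The excess loss bound of Theorem~\ref{thm:main} holds against $Q^*$, with $t=\min(p,2^ks+1)$ and with $r^k$ in place of $r$. In particular, for every $P$:
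\begin{enumerate}
\item[(a)] if $r$ is fixed and $s=o(p)$, excess loss $o(p)$ is attainable in time $p^{O(k)}$;
\item[(b)] if $r\le p^{O(1)}$ and $s\le p^{1-\Omega(1)}$, excess loss $p^{1-\Omega(1)}$ is attainable in polynomial time.
\end{enumerate}
\end{corollary}
\begin{proof} See Appendix~\ref{app:ext}. \end{proof}

The condition $s=o(p)$ cannot be relaxed for statistical query algorithms. A statistical query~\cite{Kea} specifies a function $f:\Yc^p\to[-1,1]$ and receives $\E f(Y)$ up to a given tolerance. Our algorithm uses its samples only to answer such queries, with tolerance $(pd)^{-O(km)}$.

\begin{theorem}[Linearly Many Hidden Nodes]\label{thm:lower}
Fix $\sigma\in(0,1/2]$ and an integer $a\ge1$. There are a random latent tree $P$, with $p$ binary observed nodes and at most $\sigma p$ hidden nodes of four states, and a valid query oracle for $P$, with the following property. Every algorithm that makes at most $p^a$ queries of tolerance $p^{-a}$ outputs, with probability $1-o(1)$, a distribution $Q$ with
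\[
D(P\|Q)\ge\frac{\sigma p}{25a}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

\paragraph{Remarks:} The hard instances encode parities, as in~\cite{MR}. Corollary~\ref{cor:latent} and Theorem~\ref{thm:lower} thus locate the parity obstruction on the scale of likelihood per variable. It appears exactly when the number of hidden nodes is linear in $p$.

\section{Conclusion}

On any data distribution, the likelihood per variable of the best mixture of $r$ trees can be matched asymptotically in time $\poly(p,r)$. The same holds for components of bounded treewidth, and for latent models with a sublinear number of hidden nodes. The main open question is how small the excess loss can be made when there is a single selector. Theorem~\ref{thm:lower} does not apply to that case, and a bound polylogarithmic in $p$ and $r$ may be possible.

\appendix

\section{Implementation of the Fitting Rule: Proof of Lemma~\ref{lem:fit}}\label{app:fit}

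We write $H$ for entropy. All entries of $\bar\mu$ are at least $1/(pd^\kappa)$.

\subsection{Trees and Ordered Networks}

Choose the DAG in $\Dc$ that minimizes $\sum_v\big(H(\bar\mu_{F_v})-H(\bar\mu_{\pa(v)})\big)$. For trees this is a maximum spanning tree for the mutual informations of $\bar\mu$. For ordered networks each node is optimized separately. Give each node the table $\bar\mu(y_v\mid y_{\pa(v)})$, and let $\theta(\mu)$ be the log-table vector.

The norm bound is immediate. Property (i) follows by applying Gibbs' inequality at each node of the competing network. For (ii), let $Q_\mu(\cdot\mid y_R)$ be the product of the tables of the nodes outside $R$, with $y_R$ held fixed. This is a network on $V\setminus R$, and the omitted factors are at most one.

\subsection{Bounded Treewidth}

\paragraph{Counting Numbers:} Consider vectors $c=(c_A)_{1\le|A|\le\kappa}$, with coordinate vectors $e_A$ and the convention $e_\emptyset=0$. Let $\mathcal C$ be the set of $c$ that have, for \emph{every} $i\in V$, a representation
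\begin{equation}\label{eq:root}
c=e_{\{i\}}+\sum_{A'\subset A}\lambda^i_{A,A'}(e_A-e_{A'}),\qquad\lambda^i\ge0,\qquad\sum_{A'\subset A}\lambda^i_{A,A'}\le p .
\end{equation}
Put $H_c(\nu)=\sum_Ac_AH(\nu_A)$ for $\nu\in\Kc$. Conditional entropy is concave. So~\eqref{eq:root} shows that $H_c(\nu)-H(\nu_{\{i\}})$ is concave on $\Kc$ for every $i$, and hence $H_c$ is concave too.

Choose $c\in\mathcal C$ to minimize $H_c(\bar\mu)$. This is a linear program of size $p^{O(k)}$. Set
\[
\theta(\mu)_{A,b}=c_A\log\bar\mu_A(b).
\]
Since $\|c\|_1\le2p+1$, we have $\|\theta(\mu)\|_*\le B$. Also $\ip{\theta(\mu)}{\bar\mu}=-H_c(\bar\mu)$.

\paragraph{Proof of (i):} Let $P'$ be a competing network. Take a tree decomposition of its moral graph with at most $p$ bags, each of size at most $\kappa$, and let
\[
c'=\sum_{\text{bags }W}e_W-\sum_{\text{edges }WW'}e_{W\cap W'}.
\]
Rooting the decomposition at a bag $W_0\ni i$ gives
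\[
c'=e_{\{i\}}+(e_{W_0}-e_{\{i\}})+\sum_{W\ne W_0}\big(e_W-e_{W\cap\mathrm{parent}(W)}\big),
\]
so $c'\in\mathcal C$. By the junction tree theorem~\cite{WJ}, some distribution $\nu$ on $\Yc^V$ has marginal $\bar\mu_W$ on every bag and has entropy $H_{c'}(\bar\mu)$. Each $F_v$ lies in a bag. Gibbs' inequality now gives
\[
\ip{\theta'}{\bar\mu}=\sum_y\nu(y)\log P'(y)\le-H_{c'}(\bar\mu)\le-H_c(\bar\mu)=\ip{\theta(\mu)}{\bar\mu}.
\]

\paragraph{Proof of (ii):} Write $\theta=\theta(\mu)$. For a partial assignment $y_T$, define
\[
U(y_T)=\max\big\{\ip\theta\nu+H_c(\nu):\ \nu\in\Kc,\ \ \nu_{\{j\}}(y_j)=1\text{ for all }j\in T\big\}.
\]
This is a concave maximization. Its objective equals $-\sum_Ac_AD(\nu_A\|\bar\mu_A)$, which is nonpositive by~\eqref{eq:root} and the data processing inequality. Thus $U\le0$. For $T=V$ the only feasible point is $\phi(y)$, so $U(y)=\ip\theta{\phi(y)}$.

Fix $i\notin T$. For $a\in\Yc$, let $\nu^a$ attain $U_a:=U(y_T,y_i=a)$. Put $q_a=e^{U_a}/\sum_{a'}e^{U_{a'}}$ and $\nu=\sum_aq_a\nu^a$. Then $\nu$ is feasible for $U(y_T)$ and has $\nu_{\{i\}}=q$, while $H(\nu^a_{\{i\}})=0$. Concavity of $H_c(\nu)-H(\nu_{\{i\}})$ gives
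\[
U(y_T)\ge H(q)+\sum_aq_aU_a=\log\sum_ae^{U_a}.
\]
Therefore $\log q_a\ge U_a-U(y_T)$.

Starting from $T=R$, generate the remaining variables one at a time with these probabilities $q$. This defines $Q_\mu(\cdot\mid y_R)$. The inequalities telescope to
\[
\log Q_\mu(y_{V\setminus R}\mid y_R)\ge U(y)-U(y_R)\ge\ip\theta{\phi(y)}.
\]
This proves Lemma~\ref{lem:fit}.\qed

\subsection{Numerical Precision}

We write all proofs with exact arithmetic, but inverse-polynomial accuracy suffices. Every convex program in the paper is over an explicit rational polytope, and can be solved to that accuracy in polynomial time~\cite{GLS}. Rounding the logarithms, and computing $U$ to within $1/(4p)$, changes (i) and (ii) by at most $1$. This is absorbed in Theorem~\ref{thm:main}. In the proof of Lemma~\ref{lem:cal}, the projection may be replaced by a sufficiently close rational point of $\Kc$ with polynomial bit length, which at worst halves the progress in each step. The test $\theta(\mu)/B$ refers to the rule as actually computed, so no continuity of the rule is needed.

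\section{Analysis of the Predictor}\label{app:pred}

\begin{proof}[Proof of Lemma~\ref{lem:cal}]
Start with $\mu(x)=u$. In each step, use fresh samples to estimate the correlation $\E\ip{g}{\phi-\mu}$ of every test to within $\alpha/4$. If all estimates are at most $3\alpha/4$ in absolute value, stop; the conclusion then holds. Otherwise we have found a test $g$, or its negative, with correlation at least $\alpha/2$. Replace $\mu(x)$ by the Euclidean projection onto $\Kc$ of
\[
\mu(x)+\frac{\alpha}{2N}\,g(x,\mu(x)).
\]
Since $\phi(Y)\in\Kc$ and $\|g\|_2^2\le N$, the potential $\E\|\phi(Y)-\mu(X)\|_2^2$ falls by at least
\[
2\cdot\frac\alpha{2N}\cdot\frac\alpha2-\Big(\frac\alpha{2N}\Big)^2N=\frac{\alpha^2}{4N}.
\]
The potential starts at most $N$. So accurate estimates lead to at most $4N^2/\alpha^2$ updates, and we never allow more. Hoeffding's inequality and a union bound give the sample size. To evaluate $\mu(x)$, replay the list of updates.
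\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Assume $w\ne0$. Put $z=\alpha^{1/m}\|w\|_1$, $W_l=\ip{w}{S^l}$ and $X_l=W_l-W_{l-1}$. Expand $W_{l-1}^{m-1}X_l$ into terms of the form $M(S^{l-1})\,\xi^l_{A,b}$. The absolute values of the coefficients sum to at most $\|w\|_1^m/J$. Calibration therefore gives
\[
|\E W_{l-1}^{m-1}X_l|\le z^m/J .
\]
Let $Z(s)=\E(W_{l-1}+sX_l)^m+z^m$ and $\psi(s)=Z(s)^{2/m}$. Since $m$ is even, $Z\ge z^m$, and so
\[
\psi'(0)=2Z(0)^{2/m-1}\,\E W_{l-1}^{m-1}X_l\le2z^2/J .
\]
In $\psi''$, the term containing $(Z')^2$ is nonpositive. Dropping it and applying Jensen's inequality,
\[
\psi''(s)\le2(m-1)Z(s)^{2/m-1}\,\E\big[(W_{l-1}+sX_l)^{m-2}X_l^2\big]\le2(m-1)b_l^2 .
\]
Hence
\[
(\E W_l^m+z^m)^{2/m}\le(\E W_{l-1}^m+z^m)^{2/m}+2z^2/J+(m-1)b_l^2.
\]
Sum over $l$ and use $W_0=0$.
\end{proof}

\section{Analysis of the Likelihood: Proof of Theorem~\ref{thm:main}}\label{app:main}

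If $\eps>1/(2\kappa)$, the uniform distribution has excess loss at most $p\log d\le2\kappa\eps p\log d$, and we are done. So assume $\eps\le1/(2\kappa)$. Put
\[
L=\log(d/\eps),\qquad\rho=\eps^{-3}.
\]
From~\eqref{eq:par} we have
\[
\rho\tau=\kappa,\qquad t\rho^\kappa=\eps p,\qquad\eps\ge p^{-1/7},\qquad1/p\le\tau\le1,\qquad\alpha B\le1 .
\]
We write $\Ea$ for expectation over the probes and the training samples, and keep $\E$ for an independent $Y\sim P$.

For each $y$, fix an index $h(y)$ that maximizes $P_h(y)$. Replace every table $P_{h,v}$ by the smoothed table $(1-\eps)P_{h,v}+\eps/d$. All log-table entries now lie in $[-L,0]$, and each log-likelihood has decreased by at most $2\eps p$. The symbol $P_h(y)$ continues to denote the original likelihood.

\subsection{Decomposition into Spread Groups}

\begin{lemma}[Spread Groups]\label{lem:spread}
Let $(F_v)_{v\in W}$ be distinct sets of size at most $\kappa$. Then $W$ can be partitioned into a remainder of size at most $\rho^\kappa$ and groups $G$ of size at least $\rho$, with the following property. Each group has a \emph{core} $C_G$ contained in $F_v$ for all $v\in G$, and the sets $A_v=F_v\setminus C_G$ satisfy
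\begin{equation}\label{eq:spread}
|\{v\in G:T\subset A_v\}|\le\rho^{-|T|}|G|\quad\text{for every set }T .
\end{equation}
\end{lemma}
\begin{proof}
Suppose the set $W'$ of unassigned nodes has more than $\rho^\kappa$ elements. Choose $C$ to maximize $\rho^{|C|}\,|\{v\in W':C\subset F_v\}|$, and let $G=\{v\in W':C\subset F_v\}$ and $C_G=C$. Comparing $C$ with $C\cup T$ gives~\eqref{eq:spread} when $T\cap C=\emptyset$. For other $T$ the left side is zero.

Comparing $C$ with the empty set gives $|G|>\rho^{\kappa-|C|}\ge1$. Since the $F_v$ are distinct, some $A_v$ is then nonempty. Applying~\eqref{eq:spread} to one of its elements gives $|G|\ge\rho$. Remove $G$ and repeat.
\end{proof}

For each triple $(h_0,j,h_j)$ that occurs in the family, apply the lemma to the sets $F_v$, $v\in V_j(h_0)$, that this triple determines. Call the resulting collection of groups $\mathcal G(h_0,j,h_j)$. Each group carries the smoothed tables of its triple. Let $\mathcal G(y)$ be the union of the $t$ collections selected by $h(y)$. Its groups are disjoint subsets of $V$. None of these objects depends on the randomness of the algorithm.

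Call a node \emph{exceptional} for $y$ if it lies in a remainder or in the core of its own group. There are at most $p/\rho$ groups in $\mathcal G(y)$. The number of exceptional nodes is therefore at most $t\rho^\kappa+\kappa p/\rho\le2\eps p$.

\subsection{Freezing the Cores}

Consider a group $G$ and a node $v\in G\setminus C_G$. Then $C_G\subset\pa(v)$; such a node exists since $\rho>\kappa$, and in particular $|C_G|\le k$. For $a\in\Yc^{C_G}$, fixing the core to $a$ turns the smoothed table of $v$ into a table on $A_v$. Let $f_{G,a}\in\R^N$ hold the logarithms of these tables in the coordinates of $A_v$, for $v\in G\setminus C_G$, and be zero elsewhere. We abbreviate $f_{G,y}=f_{G,a}$ with $a=y_{C_G}$.

Given $y$, build a network as follows. Each exceptional node gets no parents and the uniform table. Each other node gets its smoothed table, with the core of its group fixed to $y_{C_G}$. The DAG is a subgraph of that of $P_{h(y)}$, so it lies in $\Dc$. Let $\theta^y$ be the log-table vector of this network.

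At the point $y$, freezing changes no factor. Hence
\begin{equation}\label{eq:frozen}
\ip{\theta^y}{\phi(y)}\ge\max_h\log P_h(y)-2\eps p-2\eps p\log d .
\end{equation}
The entries of $\xi^l(y)$ on each set $A$ sum to zero, so the uniform tables contribute nothing to $\ip{\theta^y}{\xi^l(y)}$. Thus
\begin{equation}\label{eq:res}
\ip{\theta^y}{\mu^l(y)}=\ip{\theta^y}{\phi(y)}-\sum_{G\in\mathcal G(y)}\ip{f_{G,y}}{\xi^l(y)}.
\end{equation}
For every $\mu\in\Kc$, Lemma~\ref{lem:fit}(i) gives
\begin{equation}\label{eq:opt}
\ip{\theta(\mu)}{\mu}\ge\ip{\theta(\mu)}{\bar\mu}-\frac{2B}p\ge\ip{\theta^y}{\bar\mu}-\frac{2B}p\ge\ip{\theta^y}{\mu}-L-\frac{2B}p .
\end{equation}
The last step uses $\ip{\theta^y}{\mu}\le0$ and $\ip{\theta^y}{u}\ge-pL$.

Suppose that all calls to Lemma~\ref{lem:cal} succeed. By Jensen's inequality, Lemma~\ref{lem:fit}(ii) and the test $\theta(\mu)/B$,
\[
\E\log Q(Y)\ge-|R|\log d+\frac1J\sum_l\E\ip{\theta(\mu^l)}{\phi(Y)}\ge-|R|\log d-1+\frac1J\sum_l\E\ip{\theta(\mu^l)}{\mu^l}.
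\]
Put $\xi=J^{-1}\sum_l\xi^l$. Let $\hat f_{G,a}$ be $f_{G,a}$ with the coordinates of each set $A$ multiplied by $\tau^{-|A|}$. Define
\[
E_1=\E\sum_{G\in\mathcal G(Y)}\big|\ip{f_{G,Y}}{\xi(Y)}-\ip{\hat f_{G,Y}}{S^J(Y)}\big|,\qquad
E_2=\E\sum_{G\in\mathcal G(Y)}\big|\ip{\hat f_{G,Y}}{S^J(Y)}\big|.
\]
Since $\eps p\ge p^{6/7}$, we have $1+L+2B/p=O(\kappa\eps pL)$. Combining the bound on $\E\log Q(Y)$ with \eqref{eq:frozen}--\eqref{eq:opt} gives
\begin{equation}\label{eq:master}
\E\log Q(Y)\ge\Lambda-O(\kappa\eps pL)-|R|\log d-E_1-E_2 .
\end{equation}

\subsection{Error of the Probes}

For a group $G$, let
\[
n_{G,l}=\sum_{v\in G\setminus C_G}\tau^{-|A_v|}\,\mathbf 1[A_v\subset R_l].
\]
By~\eqref{eq:spread} and $\rho\tau=\kappa$,
\begin{equation}\label{eq:count}
\Ea\,n_{G,l}^2\le\sum_{v,v'\in G}\tau^{-|A_v\cap A_{v'}|}\le\sum_{v\in G}\sum_{T\subset A_v}(\rho\tau)^{-|T|}|G|\le(1+1/\kappa)^\kappa|G|^2\le e|G|^2 .
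\end{equation}
The contribution of one node to $\ip{f_{G,a}}{\xi^l(y)}$ is a difference of two averages of numbers in $[-L,0]$. Therefore, for all $a$ and $y$,
\begin{equation}\label{eq:inc}
\big|\ip{\hat f_{G,a}}{S^l(y)-S^{l-1}(y)}\big|\le Ln_{G,l}/J .
\end{equation}

Fix $y$ and $G\in\mathcal G(y)$. The probe $R_l$ is drawn after $\mu^l$ has been trained. Conditionally on everything before that draw, the increment $\ip{\hat f_{G,y}}{S^l(y)-S^{l-1}(y)}$ has mean $\ip{f_{G,y}}{\xi^l(y)}/J$. Thus $\ip{\hat f_{G,y}}{S^J(y)}-\ip{f_{G,y}}{\xi(y)}$ is a sum of $J$ martingale differences in the randomness of the algorithm, whether or not training succeeds. By~\eqref{eq:count} and~\eqref{eq:inc}, its second moment is at most $eL^2|G|^2/J\le eL^2|G|^2\eps^2$. Summing over the disjoint groups and averaging over $y$,
\begin{equation}\label{eq:E1}
\Ea\,E_1\le\sqrt e\,\eps pL .
\end{equation}

\subsection{Error of the Predictor}

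We have $\|\hat f_{G,a}\|_1\le L|G|(d/\tau)^\kappa\le L|G|(pd)^\kappa$, and so $\alpha^{1/m}\|\hat f_{G,a}\|_1\le\eps L|G|$. When training succeeds, Lemma~\ref{lem:mom} and~\eqref{eq:inc} give, for every $G$ and $a$,
\[
\|\ip{\hat f_{G,a}}{S^J(Y)}\|_m\le\gamma_G:=L\Big(3\eps^2|G|^2+\frac{m-1}{J^2}\sum_ln_{G,l}^2\Big)^{1/2}.
\]
The quantity $\gamma_G$ depends only on the probes. By~\eqref{eq:count}, $\Ea\,\gamma_G\le\sqrt{3m}\,\eps L|G|$. There are at most $d^k$ values of $a$, so
\[
\big\|\max_a|\ip{\hat f_{G,a}}{S^J(Y)}|\,\big\|_m\le d^{k/m}\gamma_G .
\]

Let $\pi_j(h_0,h_j)$ be the probability that coordinates $0$ and $j$ of $h(Y)$ equal $h_0$ and $h_j$. Let $\pi(h_0)$ be the probability that coordinate $0$ equals $h_0$. These probabilities do not depend on the algorithm. Applying H\"older's inequality to the indicator of each such event shows that, when training succeeds,
\[
E_2\le E_2':=d^{k/m}\sum_{h_0}\sum_{j=1}^t\sum_{h_j}\pi_j(h_0,h_j)^{1-1/m}\sum_{G\in\mathcal G(h_0,j,h_j)}\gamma_G .
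\]
The innermost sum has expectation at most $\sqrt{3m}\,\eps L|V_j(h_0)|$. By concavity,
\[
\sum_{h_j}\pi_j(h_0,h_j)^{1-1/m}\le r^{1/m}\pi(h_0)^{1-1/m},\qquad\sum_{h_0}\pi(h_0)^{1-1/m}\le r^{1/m}.
\]
Since $\sum_j|V_j(h_0)|=p$, we conclude that
\begin{equation}\label{eq:E2}
\Ea\,E_2'\le\sqrt{3m}\,(r^2d^k)^{1/m}\,\eps pL .
\end{equation}

\subsection{Completing the Proof}

We have $\Ea|R|\le J\tau p\le2\kappa\eps p$. By Markov's inequality, the nonnegative variable $|R|\log d+E_1+E_2'$ is at most four times its mean with probability at least $3/4$. Training succeeds with probability at least $11/12$. By \eqref{eq:master}, \eqref{eq:E1} and~\eqref{eq:E2}, a single run therefore satisfies the bound of the theorem with probability at least $2/3$.

Among $O(\log(2/\delta))$ runs, one satisfies the bound with probability at least $1-\delta/2$. Every output obeys $-p\log d-B\le\log Q\le0$. By Hoeffding's inequality, $(pd)^{O(k)}\log(2/\delta)$ fresh samples select a run within $1$ of the best with probability at least $1-\delta/2$.\qed

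\section{Extensions: Proofs of Corollaries~\ref{cor:loopy} and~\ref{cor:latent}}\label{app:ext}

\begin{proof}[Proof of Corollary~\ref{cor:loopy}]
It suffices to bound each component $P'$ pointwise by $e^{\eta p/2}P''$, where $P''$ is a network in one of our classes with constant $k$. Theorem~\ref{thm:main}, with $t=1$ and a sufficiently large constant $m$, then adds only $o(p)$. Let $\Delta_0$ be the degree bound.

(a) For each $K$, a planar graph has a set $T$ of $O(p/\sqrt K)$ nodes whose removal leaves connected pieces $W$ of size at most $K$~\cite{LT}. Let $\partial W\subset T$ be the set of neighbors of $W$. Let $\bar P_W$ be the uniform average of $P'(y_W\mid y_{\partial W})$ over all boundary values, with undefined conditionals chosen arbitrarily. Set $P''(y)=d^{-|T|}\prod_W\bar P_W(y_W)$, which has treewidth less than $K$. By the Markov property and $\sum_W|\partial W|\le\Delta_0|T|$,
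\[
P'(y)\le\prod_WP'(y_W\mid y_{\partial W})\le d^{(\Delta_0+1)|T|}P''(y).
\]
Take $K$ to be a sufficiently large constant.

(b) Choose $\ell$ with $\zeta(\ell)\le\eta/2$. In the chain rule for $P'$ in the order $1,\dots,p$, condition each node $v$ only on its predecessors in $B_\ell(v)$. This gives an ordered network $P''$ of constant in-degree with $P'\le e^{\eta p/2}P''$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:latent}]
Consider one latent model $P'$. Triangulate its graph, and write the joint distribution as a network in which every parent set is a clique of size at most $k$. For a hidden configuration $z$, let $P_z(y)$ be the product of the tables of the observed nodes. This is a network on $V$ in the treewidth-$k$ class. For fixed $y$, the product of the tables of the hidden nodes is a probability distribution in $z$. Hence $P'(y)\le\max_zP_z(y)$.

Partition the observed nodes according to their sets of hidden parents. Each such set is a clique of hidden nodes. A nonempty clique is determined by its last node and a subset of that node's parents, so there are at most $\min(p,2^ks+1)$ nonempty blocks. The tables in a block depend on $z$ through at most $k$ hidden nodes, which have at most $r^k$ joint values.

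Use these joint values as the local selectors, and use the index of the latent model as $h_0$. This gives a $(t,r^k)$-family whose pointwise maximum dominates $Q^*$, so Theorem~\ref{thm:main} applies. For (a) take $m=2$, and for (b) take $m$ to be a sufficiently large constant.
\end{proof}

\section{Analysis of the Lower Bound: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the usual average-correlation method~\cite{FGRVX}. Put $K=4a+4$, $n=\lfloor p/K\rfloor$ and $M=\lfloor\sigma n\rfloor$. Let $\omega$ be a uniformly random list of $M$ disjoint $K$-subsets of $V$. Let $P_\omega$ be uniform on the binary strings that have even parity on each of these sets.

Each set is generated by a chain of $K$ hidden nodes. The state of a hidden node is the pair of partial parities before and after one bit, and the node emits that bit. The chain starts and ends with parity zero. So $P_\omega$ is a latent tree with $MK\le\sigma p$ hidden nodes of four states.

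Let $P_0$ be the uniform distribution. The density $P_\omega/P_0$ is the sum of the Fourier characters of all unions of sets in $\omega$. Hence the inner product of $P_\omega/P_0-1$ and $P_{\omega'}/P_0-1$ under $P_0$ is the number of nonempty unions common to $\omega$ and $\omega'$. This number is nonnegative. For independent $\omega$ and $\omega'$, its mean is
\[
\sum_{j=1}^M\frac{\binom Mj^2}{\binom p{jK}}\le\sum_{j=1}^M\binom nj^{2-K}\le n^{3-K}=:\lambda .
\]
Here we used $\binom p{jK}\ge\binom nj^K$, and $\binom nj\ge n$ for $1\le j\le n/2$. Consequently, if a set $\mathcal E$ of lists has probability $w>0$, the average $P_{\mathcal E}$ of $P_\omega$ over $\mathcal E$ satisfies
\begin{equation}\label{eq:chi}
D(P_{\mathcal E}\|P_0)\le\chi^2(P_{\mathcal E}\|P_0)\le\lambda/w^2 .
\end{equation}

The oracle answers with the mean under $P_0$ whenever that answer is valid, and with the true mean otherwise. Fix the algorithm's random bits. Consider its run on the answers of $P_0$, and let $Q$ be the output of that run.

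For one query $f$, let $\mathcal E$ consist of the lists under which the mean of $f$ exceeds its mean under $P_0$ by more than $p^{-a}$. By~\eqref{eq:chi} and the Cauchy--Schwarz inequality, $\mathcal E$ has probability at most $p^a\sqrt\lambda$. The same holds for deviations of the other sign. Hence, except with probability $2p^{2a}\sqrt\lambda=o(1)$, the algorithm outputs this same $Q$ on $P_\omega$.

Finally, let $\mathcal E=\{\omega:D(P_\omega\|Q)\le\frac12M\log2\}$, and suppose that it has probability $w>0$. The average of $D(P_\omega\|Q')$ over $\mathcal E$ is minimized by $Q'=P_{\mathcal E}$. Since $D(P_\omega\|P_0)=M\log2$, this gives
\[
\tfrac12M\log2\ge M\log2-D(P_{\mathcal E}\|P_0)\ge M\log2-\lambda/w^2 .
\]
Thus $w=o(1)$. Since $K\le8a$, we have $\frac12M\log2\ge\sigma p/(25a)$ for all large $p$.\qed

\begin{thebibliography}{99}\small
\bibitem{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu and J.~Zhang. Improved bounds for the sunflower lemma. \emph{Annals of Mathematics}, 194, 2021.
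\bibitem{AHHK} A.~Anandkumar, D.~Hsu, F.~Huang and S.~M. Kakade. Learning high-dimensional mixtures of graphical models. arXiv:1203.0697, 2012.
\bibitem{BGJSV} A.~Bhattacharyya, S.~Gayen, P.~George John, S.~Sen and N.~V. Vinodchandran. Distribution learning meets graph structure sampling. arXiv:2405.07914, 2024.
\bibitem{BGPTV} A.~Bhattacharyya, S.~Gayen, E.~Price, V.~Y.~F. Tan and N.~V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow and Liu. \emph{SIAM J. Computing}, 52, 2023.
\bibitem{CM} S.~Chen and A.~Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. In \emph{STOC}, 2019.
\bibitem{CL} C.~Chow and C.~Liu. Approximating discrete probability distributions with dependence trees. \emph{IEEE Trans. Information Theory}, 14, 1968.
\bibitem{FOS} J.~Feldman, R.~O'Donnell and R.~Servedio. Learning mixtures of product distributions over discrete domains. \emph{SIAM J. Computing}, 37, 2008.
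\bibitem{FGRVX} V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala and Y.~Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM}, 64, 2017.
\bibitem{GH} D.~Geiger and D.~Heckerman. Knowledge representation and inference in similarity networks and Bayesian multinets. \emph{Artificial Intelligence}, 82, 1996.
\bibitem{GHKRW} P.~Gopalan, L.~Hu, M.~P. Kim, O.~Reingold and U.~Wieder. Loss minimization through the lens of outcome indistinguishability. In \emph{ITCS}, 2023.
\bibitem{GMRS} S.~Gordon, B.~Mazaheri, Y.~Rabani and L.~Schulman. Causal inference despite limited global confounding via mixture models. arXiv:2112.11602, 2021.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{HMJ} T.~Hazan, S.~Maji and T.~Jaakkola. On sampling from the Gibbs distribution with random maximum a-posteriori perturbations. In \emph{NIPS}, 2013.
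\bibitem{HKRR} \'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold and G.~Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.
\bibitem{Hes} T.~Heskes. Convexity arguments for efficient minimization of the Bethe and Kikuchi free energies. \emph{J. Artificial Intelligence Research}, 26, 2006.
\bibitem{HL} S.~Hopkins and J.~Li. Mixture models, robustness, and sum of squares proofs. In \emph{STOC}, 2018.
\bibitem{Kea} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 45, 1998.
\bibitem{KSS} P.~Kothari, J.~Steinhardt and D.~Steurer. Robust moment estimation and improved clustering via sum of squares. In \emph{STOC}, 2018.
\bibitem{KK} M.~P. Kumar and D.~Koller. Learning a small mixture of trees. In \emph{NIPS}, 2009.
\bibitem{Lau} S.~L. Lauritzen. \emph{Graphical Models}. Clarendon Press, 1996.
\bibitem{LT} R.~Lipton and R.~Tarjan. Applications of a planar separator theorem. \emph{SIAM J. Computing}, 9, 1980.
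\bibitem{MGRS} B.~Mazaheri, S.~Gordon, Y.~Rabani and L.~Schulman. Causal discovery in mixtures of populations. arXiv:2311.07454, 2023.
\bibitem{MJ} M.~Meila and M.~I. Jordan. Learning with mixtures of trees. \emph{J. Machine Learning Research}, 1, 2000.
\bibitem{MR} E.~Mossel and S.~Roch. Learning nonsingular phylogenies and hidden Markov models. \emph{Annals of Applied Probability}, 16, 2006.
\bibitem{Rio} E.~Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoretical Probability}, 22, 2009.
\bibitem{SB} K.~S. Sesh Kumar and F.~Bach. Convex relaxations for learning bounded treewidth decomposable graphs. arXiv:1212.2573, 2012.
\bibitem{SKLV} V.~Sharan, S.~Kakade, P.~Liang and G.~Valiant. Prediction with a short memory. In \emph{STOC}, 2018.
\bibitem{Sre} N.~Srebro. Maximum likelihood bounded tree-width Markov networks. In \emph{UAI}, 2001.
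\bibitem{WJW} M.~Wainwright, T.~Jaakkola and A.~Willsky. A new class of upper bounds on the log partition function. \emph{IEEE Trans. Information Theory}, 51, 2005.
\bibitem{WJ} M.~Wainwright and M.~I. Jordan. Graphical models, exponential families, and variational inference. \emph{Foundations and Trends in Machine Learning}, 1, 2008.
\bibitem{WD} A.~Weller and J.~Domke. Clamping improves TRW and mean field approximations. In \emph{AISTATS}, 2016.
\bibitem{WC} J.~Wu and C.~Cai. Transformer-based masked diffusion models provably learn distributions with latent structure. arXiv:2610.12544, 2026.
\bibitem{ZKSME} S.~Zhao, M.~P. Kim, R.~Sahoo, T.~Ma and S.~Ermon. Calibrating predictions to decisions: a novel approach to multi-class calibration. In \emph{NeurIPS}, 2021.
\end{thebibliography}

\end{document}
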